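# The optimal price of unknown decision sets in semi-supervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the cluster assumption, unlabeled data are useful because they reveal the decision sets on which the target function is smooth. Singh, Nowak and Zhu showed that, with $n$ labeled and $m$ unlabeled examples in dimension $d$, a semi-supervised learner can match a clairvoyant learner that is told the decision set of each point, up to an additive error of order $n(m/\log^2 m)^{-1/d}$. We show that the factor $n$ disappears, for every clairvoyant learner, once a fixed fraction of the labels is held out. The additive error becomes $m^{-1/d}$ for regression and $m^{-1/((2-\beta)d)}$ for classification with noise exponent $\beta$. Neither the bounds nor the margin condition contain logarithms. Both rates are optimal, and without the holdout the factor $n$ is unavoidable. As a consequence we obtain the minimax rate of semi-supervised regression in this model. It is reached with a factor $n^d$ fewer unlabeled examples than the earlier bound requires.

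## 1 Introduction

Semi-supervised learning (SSL) tries to replace costly labels with cheap unlabeled examples. This is possible when the marginal distribution says something about the target function. Under the cluster assumption, the target is smooth on each of a few *decision sets* whose boundaries are visible in the marginal density. The natural benchmark is then a *clairvoyant* supervised learner that is told these sets. We ask how many unlabeled examples this knowledge is worth.

Singh, Nowak and Zhu [1] gave a general answer. Suppose that a clairvoyant learner with $n$ labels has excess risk at most $\epsilon_2(n)$, and that the boundaries of the decision sets are a margin $\gamma\gtrsim(m/\log^2m)^{-1/d}$ apart. Their main result (Corollary 1 there) provides a semi-supervised learner with excess risk at most

$$\epsilon_2(n)+O\left(\frac1m+n\Big(\frac{m}{\log^2 m}\Big)^{-1/d}\right).\tag{1}$$

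The factor $n$ arises because every labeled point must be placed in the correct set. It makes (1) vacuous until $m$ exceeds $n^d$.

In this paper we determine the correct additive term. For regression, under the weaker condition $\gamma\gtrsim m^{-1/d}$, we prove the bound

$$\epsilon_2(n-r)+O\left(\frac{n+1}{r+1}\,m^{-1/d}\right)\qquad\text{for every }0\le r\le n .$$

The choice $r=0$ gives (1) without logarithms. Taking $r$ proportional to $n$ removes the factor $n$. No stability or robustness is required of the clairvoyant learner. We also prove a version for classification, and lower bounds that apply to all semi-supervised learners. For Hölder-$\alpha$ regression with overlapping clusters, the minimax risk is of order $n^{-2\alpha/(2\alpha+d)}+(m+n)^{-1/d}$.

The argument accepts that some labeled points cannot be placed. From the unlabeled data we build a probabilistic guess of each point's decision set, with expected log-loss $O(m^{-1/d})$. The true assignment of the labeled sample then has expected description length $O(nm^{-1/d})$. We run the clairvoyant learner on every assignment and aggregate the outputs on $r$ held-out labels, which divides this cost by $r+1$.

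The relative value of labeled and unlabeled data was studied by Castelli and Cover [2] for identifiable mixtures, and by Rigollet [3] and Lafferty and Wasserman [4] in nonparametric settings. Work after [1] has treated density-sensitive metrics [5], unknown manifolds [6], and the question of what should count as an improvement in rate [7]. The comparison with a clairvoyant learner is applied in [8] and surveyed in [9]. We know of no earlier improvement of (1), and of no lower bound for its additive term.

Several of our tools come from elsewhere. Running a learner on all completions of a sample and selecting on fresh data is the reduction of Hopkins, Kane, Lovett and Mahajan [10]. Here the completions are weighted by a prior learned from unlabeled data, and are combined by the progressive mixture rule of Barron, Catoni and Yang (see [11, 12]). The rate $m^{-1/d}$ for a single Lipschitz boundary is classical [13], and [14] studies clustering at a density jump. Our boundary estimator combines histogram differences (see, e.g., [15]) with a search over paths of significant cells in the spirit of [16]. One lower bound uses Shamir's secret sharing [17].

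Section 2 sets out the model, and Section 3 the estimator of the decision sets. Section 4 contains the main theorem and the lower bounds, which Section 5 applies to regression. Section 6 concludes, and Section 7 contains the proofs.

## 2 Model distributions under the cluster assumption

We use the model of [1]. Let $\mathcal X=[0,1]^d$ with $d\ge2$, and write $x=(\tilde x,x_d)$. The marginal density is $p=\sum_{k=1}^Ka_kp_k$, where $K$ is unknown, $\sum_k a_k=1$ and $a_k\ge a>0$. The class $\mathcal P_X(\gamma)$, for $0<\gamma\le1$, is defined by three conditions.

1. The density $p_k$ is supported on $C_k=\{x:g_k^{(1)}(\tilde x)\le x_d\le g_k^{(2)}(\tilde x)\}$, where $g_k^{(1)},g_k^{(2)}:[0,1]^{d-1}\to[0,1]$ are $L$-Lipschitz.
2. On $C_k$ we have $0<b\le p_k\le B$ and $|p_k(x)-p_k(x')|\le\omega(\|x-x'\|)$. Here $\omega$ is a fixed nondecreasing function with $\omega(0+)=0$.
3. Any two of the $2K$ boundary functions differ by at least $\gamma$ at every point.

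Condition 2 relaxes the Hölder assumption of [1]. Our $\gamma$ corresponds to $|\gamma|$ there, so components may overlap. When the $C_k$ are also required to be pairwise disjoint (positive margin in [1]), we speak of the *disjoint case*.

By condition 3, the boundary functions can be ordered as $G_1<\dots<G_J$, where $J=2K\le J_0:=2\lfloor1/a\rfloor$. Define

$$Z(x)=\#\{j:G_j(\tilde x)<x_d\}\ \in\ \mathcal Z:=\{0,\dots,J_0\}.$$

We call the level sets of $Z$ *layers*. The layers of positive mass are the decision sets $\mathcal D$. Up to null sets, they are the connected pieces of the intersections of the $C_k$ and their complements that lie in the support.

A *collection* $\mathcal P$ is any set of distributions of $(X,Y)$ with marginals in $\mathcal P_X(\gamma)$. We observe $n$ labeled examples $(X_i,Y_i)$ and a set $\mathcal U$ of $m$ unlabeled examples, all independent. A *clairvoyant learner* is any rule $\mathcal A$ that also receives the decision set of each labeled point and of the test point:

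$$\widehat f_{\mathcal D,n}(x)=\mathcal A\big((X_i,Y_i,Z(X_i))_{i\le n};\,x,Z(x)\big).$$

We extend $\mathcal A$ arbitrarily to all inputs. All learners may be randomized.

**Remark.** In three places we state explicitly what the proofs in [1] use. First, the margin is displayed there with a sup-norm but is described and used as a minimum width. Second, decision sets are treated there as connected; Section 4 also covers disconnected ones. Third, clairvoyance enters the proof of (1) only through the memberships of the labeled and test points. Some such restriction is needed for arbitrary collections, since the target could otherwise be encoded in remote digits of a boundary.

Write $\mu(x)=\mathbb E[Y|X=x]$. In *regression*, labels and predictions lie in $[-M,M]$, the loss $\ell$ is squared error, and $f^*=\mu$. In *classification*, they lie in $\{\pm1\}$, $\ell$ is the 0-1 loss, and $f^*=\operatorname{sign}\mu$. The excess risk is $\mathcal E(f)=\mathbb E[\ell(f(X),Y)-\ell(f^*(X),Y)]$. For classification we use Tsybakov's condition [18], with $\beta\in[0,1]$ and $V\ge1$:

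$$P(f(X)\ne f^*(X))\le V\,\mathcal E(f)^\beta\quad\text{for every classifier }f.\tag{2}$$

For $\beta=0$ and $V=1$ it holds for every distribution.

Constants $c,C,c_0,C_o$ are positive and depend only on $d,L,a,b,B,\omega,M$. The values of $c$ and $C$ may change from line to line.

## 3 Learning Decision Sets

The density jumps by at least $ab$ across each boundary. At resolution $m^{-1/d}$, a local test for such a jump errs with constant probability, so we cannot ask that all tests succeed. Instead we follow all the boundaries together along a line, and tolerate a minority of failures.

Let $h=1/N$ for an integer $N$, and put

$$\Lambda=\max(1,L\sqrt d),\qquad c_1=\frac{a^2b^2}{128B},\qquad \theta=4J_0\,33^{J_0}e^{-c_1mh^d/2}.$$

We will choose $N$ so that

$$\omega(4\Lambda h)\le ab/4,\qquad 10\Lambda h\le\gamma,\qquad\theta\le1/2.\tag{3}$$

1) *Marking.* Partition $[0,1]^{d-1}$ into cubes $Q_u$ of side $h$ and center $c_u$. For $t\in\mathbb Z$, the *cell* $(u,t)$ is $Q_u\times[t\Lambda h,(t+1)\Lambda h)$. We call $u$ its *column* and $t$ its *height*. Let $\widehat p(u,t)$ be the number of unlabeled points in the cell, divided by $m\Lambda h^d$. Put $D(u,t)=\widehat p(u,t+2)-\widehat p(u,t-2)$. The cell is *marked* if $|D(u,t)|>ab/2$.

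2) *Tracking.* Do the following separately for each column $u$. Let $T=\lceil N/2\rceil$, and take $T$ consecutive columns $u=u_1,\dots,u_T$ along the first coordinate axis, heading toward the farther face of the cube.

A *track of order* $j\in\{1,\dots,J_0\}$ is a sequence $F(1),\dots,F(T)$ in $\{0,\dots,N\}^j$ such that successive entries of each $F(i)$ increase by at least $7$, and $\|F(i+1)-F(i)\|_\infty\le1$. Its $i$-th *step* is the set of cells of column $u_i$ at the heights listed in $F(i)$. A step is *confirmed* if all its cells are marked. The *score* $s(F)$ is the largest $l\in\{0,\dots,T\}$ such that at least $l/2$ of the first $l$ steps are unconfirmed.

Let $\widehat J$ be the largest order of a track with score below $T$. Let $\widehat F$ have the least score among tracks of order $\widehat J$, and set $(\widehat t_1,\dots,\widehat t_{\widehat J})=\widehat F(1)$. If no track has score below $T$, set $\widehat J=1$ and $\widehat t_1=0$.

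3) *Soft assignment.* For $x$ in the cell $(u,t)$, let $\delta(x)=\min_j|t-\widehat t_j|$. In general, put $\widehat z(x)=\#\{j:\widehat t_j<t\}$ and $\vartheta=1$. In the disjoint case, instead let $\widehat z(x)$ be the odd member of $\{j-1,j\}$, where $j$ attains the minimum, and put $\vartheta=\theta$. Define a distribution $q(\cdot|x)$ on $\mathcal Z$ by

$$q(z|x)\ \propto\ \begin{cases}1,&z=\widehat z(x),\\ \vartheta e^{-\delta(x)},&z\ne\widehat z(x).\end{cases}$$

The accuracy of the procedure is described by

$$\eta_m=\begin{cases}m^{-1/d}&\text{in general},\\ \gamma\,e^{-c_0m\gamma^d}&\text{in the disjoint case.}\end{cases}$$

**Lemma 1.** *There are constants $C_o,c_0,C$ with the following property. If $\gamma\ge C_om^{-1/d}$, one can compute from $\mathcal U$ a conditional distribution $q$ such that, for every marginal in the class,*

$$H:=\mathbb E\big[-\log q(Z(X)|X)\big]\le C\eta_m .$$

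*The expectation is over $\mathcal U$ and an independent point $X\sim p$.*

Section 7.1 contains the proof. The procedure does not use $K$, and it uses $\gamma$ only in the disjoint case.

## 4 SSL Performance and the Price of the Decision Sets

Our main result converts an arbitrary clairvoyant learner into a semi-supervised one.

**Theorem 1.** *Let $\mathcal P$ be a collection with $\gamma\ge C_om^{-1/d}$, and let $0\le r\le n$. Suppose that some clairvoyant learner satisfies $\sup_{\mathcal P}\mathbb E[\mathcal E(\widehat f_{\mathcal D,n-r})]\le\epsilon_2(n-r)$. Put*

$$\Delta=\frac{n+1}{r+1}\,\eta_m .$$

*Then each of the following bounds is attained by a semi-supervised learner $\widehat f_{m,n}$.*

*(a) In regression,*
$$\sup_{\mathcal P}\mathbb E[\mathcal E(\widehat f_{m,n})]\le\epsilon_2(n-r)+C\Delta .$$

*(b) In classification, if (2) holds throughout $\mathcal P$,*
$$\sup_{\mathcal P}\mathbb E[\mathcal E(\widehat f_{m,n})]\le(1+\beta)\,\epsilon_2(n-r)+CV\Delta^{1/(2-\beta)} .$$

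*(c) For $r=0$, the bound in (a) also holds in classification.*

The proof is in Section 7.2. With $r=0$, parts (a) and (c) imply (1) for both losses. With $r=\lfloor n/2\rfloor$ we have $\Delta\le2\eta_m$, whatever the value of $n$. The holdout need not cost even a constant factor. If $\epsilon_2(n)$ is proportional to a negative power of $n$ and $\eta_m=o(\epsilon_2(n))$, then $r=\lceil n\sqrt{\eta_m/\epsilon_2(n)}\,\rceil$ in (a) gives $(1+o(1))\epsilon_2(n)$.

**Remark.** When one component is nested in another, two layers can belong to exactly the same components. If the clairvoyant learner is also told which layers are related in this way, then (a) and (b) hold with $\Delta+1/(r+1)$ in place of $\Delta$. This is shown at the end of Section 7.2.

We next show that the additive terms cannot be reduced. Let

$$\mathfrak M_{m,n}(\mathcal P)=\inf_{\widehat f_{m,n}}\sup_{\mathcal P}\mathbb E[\mathcal E(\widehat f_{m,n})],$$

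where the infimum runs over all semi-supervised learners. For lower bounds we assume $L>0$, $a\le1/2$, $b\le1$ and $B\ge4$, as in the construction in [1]. We also assume $V\ge7$, and put $L_0=\min(L,1/4)$.

**Theorem 2.**

*(a) For all $n\ge1$ and $m\ge0$, in regression and in classification with $\beta=1$, there is a collection with $\gamma=1/4$ on which a clairvoyant learner has zero excess risk, while*
$$\mathfrak M_{m,n}\ge c(m+n)^{-1/d}.$$
*In the disjoint case the same holds for each $\gamma\le L_0/8$, with the lower bound $c\gamma e^{-C(m+n)\gamma^d}$.*

*(b) Let $\beta\in[0,1)$ and $A\ge1$. There are $c',C'>0$, depending also on $A$ and $\beta$, with the following property. Whenever $C'm^{1/d}\le n\le m$, there are a classification collection satisfying (2), with $\gamma=1/4$, and a clairvoyant learner for it, such that*
$$\mathfrak M_{m,n}\ge A\,\epsilon_2(\lceil n/A\rceil)+c'm^{-1/((2-\beta)d)}.$$

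*(c) For $1\le n\le m$ and every $\epsilon>0$, there is a regression collection with $\gamma=1/4$ on which a clairvoyant learner has $\epsilon_2(n)\le\epsilon$, while*
$$\mathfrak M_{m,n}\ge c\min(1,nm^{-1/d}).$$

The proof is in Section 7.3. By (a) and (b), the powers of $m$ in Theorem 1 are optimal for both losses and every $\beta$. This remains true if one concedes any constant factor in $\epsilon_2$ and any fixed fraction of the labels. By (c), a general comparison with $\epsilon_2(n)$ itself must retain the factor $n$, so the holdout is necessary.

The collections in (b) and (c) depend on $m$ and $n$ and have irregular targets. They delimit what can be proved for all collections. The targets in (a) are constant on each decision set.

## 5 Density-adaptive Regression

Suppose that labels drawn from component $k$ have regression function $f_k$, so that

$$f^*=\frac{\sum_ka_kp_kf_k}{\sum_ka_kp_k}.$$

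Let $[\alpha]$ be the largest integer strictly below $\alpha>0$. Call a function Hölder-$\alpha$ on $C_k$ if its derivatives of orders $1,\dots,[\alpha]$ are bounded by $\kappa$, and its Taylor polynomial of degree $[\alpha]$ at $x$ approximates it at $x'$ to within $\kappa\|x-x'\|^\alpha$, for all $x,x'\in C_k$. Let $\mathcal P^\alpha(\gamma)$ consist of all distributions in the model for which $|Y|\le M$ and every $p_k$ and $f_k$ is Hölder-$\alpha$ on $C_k$. Here $\omega$ is the modulus implied by this smoothness, and constants may depend on $\alpha$ and $\kappa$.

**Corollary 1.** *Let $n\ge2$, $m\ge0$ and $2C_o(m+n)^{-1/d}\le\gamma\le1/4$. Then*

$$\mathfrak M_{m,n}(\mathcal P^\alpha(\gamma))\asymp n^{-2\alpha/(2\alpha+d)}+(m+n)^{-1/d}.$$

*In the disjoint case, if also $\gamma\le L_0/8$, the second term is replaced by $\gamma e^{-c(m+n)\gamma^d}$ in the upper bound and by $\gamma e^{-C(m+n)\gamma^d}$ in the lower bound.*

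The proof is in Section 7.4. Setting $m=0$ gives the supervised rate. For a fixed margin, unlabeled data can therefore improve the rate exactly when $2\alpha/(2\alpha+d)>1/d$. Table 1 compares the conclusions in that range.

| | From the bound (1), ignoring logarithms | Corollary 1 |
|---|---|---|
| Excess risk | $n^{-2\alpha/(2\alpha+d)}+nm^{-1/d}$ | $n^{-2\alpha/(2\alpha+d)}+m^{-1/d}$ |
| SSL beats the supervised rate | $m\gg n^{d+1}$ | $m\gg n$ |
| SSL attains the clairvoyant rate | $m\gtrsim n^{d+2\alpha d/(2\alpha+d)}$ | $m\gtrsim n^{2\alpha d/(2\alpha+d)}$ |

Table 1: Possibly overlapping components, a fixed margin $\gamma\le1/4$, and $m\ge n$. The conditions in the last column are necessary as well as sufficient.

The regression results of [1] are stated for $m\gg n^{2d}$. The true exponent $2\alpha d/(2\alpha+d)$ is below $2\alpha$ in every dimension. For $\alpha=1$ and $d=10$, the bound (1) needs about $n^{35/3}$ unlabeled examples, whereas order $n^{5/3}$ is necessary and sufficient.

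## 6 Concluding Remarks

A semi-supervised learner can compete with a clairvoyant one without recovering the decision set of every labeled point. It is enough to quantify the uncertainty in the assignment and to let held-out labels resolve it. The resulting price is optimal, and it determines the number of unlabeled examples needed for piecewise smooth regression.

The proof of Theorem 1 uses the geometry only through the log-loss $H$. It therefore applies to any finite-valued side information that can be predicted from unlabeled data. Two limitations remain. The general learner calls the clairvoyant rule exponentially many times. Also, we prove that the margin condition is sufficient, and do not claim that it is necessary.

## 7 Proofs

Note that $p\le B$. We extend $p$ by zero, and $Z$ by its formula, to $[0,1]^{d-1}\times\mathbb R$. We repeatedly use $e^y\le1+y+y^2$ for $|y|\le1$. It implies that, for $|U|\le1$ and $0<\lambda\le1$,

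$$\mathbb Ee^{\lambda U}\le1+\lambda\mathbb EU+\lambda^2\mathbb EU^2\le\exp(\lambda\mathbb EU+\lambda^2\mathbb EU^2).\tag{4}$$

### 7.1 Proof of Lemma 1

We assume (3) in the first three parts and choose $N$ in the fourth.

**1) Marks.** Let $t_j(u)=\lfloor G_j(c_u)/(\Lambda h)\rfloor\in\{0,\dots,N\}$. This height changes by at most $1$ between adjacent columns, and $t_{j+1}(u)-t_j(u)\ge10$. On $Q_u$, the function $G_j$ stays within $\Lambda h/2$ of $G_j(c_u)$. So in column $u$ its graph meets only cells whose height is within $1$ of $t_j(u)$.

Call the cell $(u,t)$

- *true* if $t=t_j(u)$ for some $j$;
- *far* if $|t-t_j(u)|\ge4$ for all $j$;
- *faulty* if $|D(u,t)-\mathbb ED(u,t)|\ge ab/4$.

The mean $\mathbb ED(u,t)$ is the average of $p(x)-p(x-4\Lambda he_d)$ over $x$ in the cell $(u,t+2)$. For a far cell, these two points lie in the same layer, so $|\mathbb ED|\le\omega(4\Lambda h)\le ab/4$. For a true cell, they lie in adjacent layers. Exactly one component covers one of these layers and not the other. It contributes at least $ab$ in absolute value, with a fixed sign, so $|\mathbb ED|\ge3ab/4$. Hence every unmarked true cell and every marked far cell is faulty.

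Now fix $j$ cells in distinct columns. We claim that

$$P(\text{all }j\text{ cells are faulty})\le2^je^{-c_1jmh^d}.\tag{5}$$

Fix the signs of the $j$ deviations. The correspondingly signed sum of the statistics $D$ equals $(m\Lambda h^d)^{-1}\sum_{X\in\mathcal U}\phi(X)$, where $\phi$ is a signed sum of indicators of $2j$ disjoint cells. Thus $|\phi|\le1$ and $\mathbb E\phi^2\le2jB\Lambda h^d$. By (4) and Markov's inequality, the signed sum exceeds its mean by $jab/4$ or more with probability at most

$$\exp\{-jm\Lambda h^d(\lambda ab/4-2B\lambda^2)\}.$$

Taking $\lambda=ab/(16B)$ and summing over the signs proves (5).

**2) Tracks.** Fix a column $u$. The vectors $F^*(i)=(t_j(u_i))_{j\le J}$ form a track of order $J$. Define

$$R_u=\begin{cases}\|\widehat F(1)-F^*(1)\|_\infty,&\widehat J=J,\\2T+2,&\widehat J\ne J.\end{cases}$$

Two entries of a vector $F(i)$ cannot both be within $3$ of the same true height. So if step $i$ of a track $F$ contains no far cell, its entries match distinct true heights in increasing order. This gives the following fact.

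(∗) *Step $i$ contains a far cell if the order of $F$ exceeds $J$, or if the order is $J$ and $\|F(i)-F^*(i)\|_\infty\ge4$.*

For $1\le l<T$, let $\Omega_l$ be the event that some track of order $J$ with $\|F(1)-F^*(1)\|_\infty\le2l+3$ has a faulty cell in at least half of its first $l$ steps. Let $\Omega_T$ be the event that some track, of any order, has a faulty cell in at least half of its $T$ steps.

The number of starting vectors is at most $(4l+7)^{J_0}$ for $l<T$, and at most $(N+2)^{J_0}$ for $l=T$. Both are at most $11^{J_0l}$. Each starting vector has at most $3^{J_0l}$ continuations to length $l$. There are at most $(2J_0)^l$ ways to select $\lceil l/2\rceil$ steps and one cell in each. Hence (5) gives $P(\Omega_l)\le\theta^l$ for $1\le l\le T$.

Suppose that $R_u\in\{2l+2,2l+3\}$ with $1\le l\le T$. We show that one of $\Omega_l,\dots,\Omega_T$ occurs. Assume that none does.

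Unconfirmed steps of $F^*$ contain faulty cells, so $s(F^*)<l\le T$. Therefore $\widehat J\ge J$. More than half of the steps of $\widehat F$ are confirmed. If $\widehat J>J$, each of them contains a marked far cell by (∗), and $\Omega_T$ occurs. So $\widehat J=J$, and then $R_u\le N\le2T$ forces $l<T$.

Next, $s(\widehat F)\le s(F^*)<l$, so more than half of the first $l$ steps of $\widehat F$ are confirmed. For $i\le l$,

$$\|\widehat F(i)-F^*(i)\|_\infty\ge R_u-2(l-1)\ge4 .$$

By (∗), each of these confirmed steps contains a faulty cell. Thus $\Omega_l$ occurs, a contradiction.

It follows that $P(R_u\ge2l+2)\le\sum_{l'\ge l}\theta^{l'}\le2\theta^l$ for all $l\ge1$. In particular,

$$\mathbb E\big[R_u^2\,\mathbf 1\{R_u\ge4\}\big]\le C\theta.\tag{6}$$

**3) Log-loss.** By the definition of $q$,

$$-\log q(Z(x)|x)\le J_0\vartheta e^{-\delta(x)}+\big(\delta(x)+\log(1/\vartheta)\big)\mathbf 1\{\widehat z(x)\ne Z(x)\}.\tag{7}$$

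In one column, each value of $\delta$ is taken by at most $2J_0$ cells, each of mass at most $B\Lambda h^d$.

Consider the general rule, and let $x\in\mathcal X$ lie in the cell $(u,t)$. Suppose that $\delta(x)\ge R_u+2$. Since $\delta(x)\le N$, we have $\widehat J=J$. For every $j$, the height $t$ is then at distance at least $2$ from $t_j(u)$, and on the same side of $t_j(u)$ as of $\widehat t_j$. So $\widehat z(x)=Z(x)$.

Errors thus require $\delta(x)\le R_u+1$, and the integral of (7) against $p$ over column $u$ is at most $Ch^d(1+R_u^2)$. Summing over the $h^{1-d}$ columns and using (6) gives

$$H\le Ch.\tag{8}$$

In the disjoint case, the layers of positive mass are the odd ones. Let $Z(x)=j$ be odd. If $\widehat t_{j'}$ is nearest to $t$, the count used by the general rule lies in $\{j'-1,j'\}$. So the two rules agree whenever that count is odd, and errors again require $\delta(x)\le R_u+1$.

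Errors now also require $R_u\ge4$. Indeed, suppose that $R_u\le3$. Since $t_j(u)-1\le t\le t_{j+1}(u)+1$, we have $\widehat t_j-4\le t\le\widehat t_{j+1}+4$. All other estimated heights lie outside $[\widehat t_j,\widehat t_{j+1}]$ and at distance at least $10-3-1=6$ from $t$. The nearest index is therefore $j$ or $j+1$, and $\widehat z(x)=j$.

Integrating (7) with $\vartheta=\theta$ and using (6), we obtain

$$H\le Ch\,\theta\,(1+\log(1/\theta))\le Ch\,e^{-c_1mh^d/4}.\tag{9}$$

**4) Choice of $N$.** Choose $h_0\in(0,1]$ with $\omega(4\Lambda h_0)\le ab/4$. Choose $A_0$ such that $h\ge A_0m^{-1/d}$ implies $\theta\le1/2$. Set $C_o=20\Lambda A_0$.

If $2A_0m^{-1/d}>h_0$, then $m$ is bounded by a constant and $\eta_m$ is bounded below. The uniform distribution on $\mathcal Z$ then serves as $q$.

Otherwise, $N=\lfloor m^{1/d}/A_0\rfloor$ gives $A_0m^{-1/d}\le h\le2A_0m^{-1/d}$. So (3) holds, and (8) proves the general case. In the disjoint case take instead $N=\lceil\max(10\Lambda/\gamma,1/h_0)\rceil$. This is no larger than the previous choice, so (3) still holds. Since $c\gamma\le h\le\gamma$, the bound (9) completes the proof. ∎

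### 7.2 Proof of Theorem 1

Let $q$ be given by Lemma 1, and let $\widehat z(x)$ be a mode of $q(\cdot|x)$. If $\widehat z(x)\ne Z(x)$, then $q(Z(x)|x)\le1/2$. Therefore

$$P(\widehat z(X)\ne Z(X))\le H/\log2\le2H.\tag{10}$$

For part (c), run $\mathcal A$ with $\widehat z$ in place of $Z$. Its prediction differs from the clairvoyant one with probability at most $2(n+1)H$, which proves the claim.

**1) The learner for (a) and (b).** Put $n'=n-r$. For $\mathbf z\in\mathcal Z^{n'}$ define

$$f_{\mathbf z}(x)=\mathcal A\big((X_i,Y_i,z_i)_{i\le n'};\,x,\widehat z(x)\big),\qquad\pi_0(\mathbf z)=\prod_{i\le n'}q(z_i|X_i).$$

If $\mathcal A$ is randomized, use the same random seed for all $\mathbf z$. For a parameter $\lambda>0$ and $1\le i\le r$, define probability vectors

$$\pi_i(\mathbf z)\ \propto\ \pi_{i-1}(\mathbf z)\exp\{-\lambda\,\ell(f_{\mathbf z}(X_{n'+i}),Y_{n'+i})\},\qquad\bar\pi=\frac1{r+1}\sum_{i=0}^r\pi_i .$$

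In regression, output $\sum_{\mathbf z}\bar\pi(\mathbf z)f_{\mathbf z}$. In classification, output $f_{\mathbf z}$ with $\mathbf z$ drawn from $\bar\pi$.

**2) The basic inequality.** Let $\mathbf Z=(Z(X_i))_{i\le n'}$ be the true assignment. Since $\mathcal U$ is independent of the labeled data, $\mathbb E[-\log\pi_0(\mathbf Z)]=n'H$. The function $f_{\mathbf Z}$ equals $\widehat f_{\mathcal D,n'}$ wherever $\widehat z=Z$. So (10) gives

$$\mathbb E[\mathcal E(f_{\mathbf Z})]\le\epsilon_2(n')+2\ell_{\max}H,$$

where $\ell_{\max}$ is $4M^2$ in regression and $1$ in classification.

For the analysis, add an independent example $(X_{n+1},Y_{n+1})$. For $0\le i\le r$, let $\xi_i(\mathbf z)$ be the loss of $f_{\mathbf z}$ minus the loss of $f^*$ on example $n'+i+1$. That example is independent of the candidates and of $\pi_i$. Put

$$\Gamma_i=-\frac1\lambda\log\sum_{\mathbf z}\pi_i(\mathbf z)e^{-\lambda\xi_i(\mathbf z)}.$$

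The sum of these terms telescopes:

$$\sum_{i=0}^r\Gamma_i=-\frac1\lambda\log\sum_{\mathbf z}\pi_0(\mathbf z)e^{-\lambda\sum_i\xi_i(\mathbf z)}\le\sum_{i=0}^r\xi_i(\mathbf Z)-\frac1\lambda\log\pi_0(\mathbf Z).$$

Taking expectations yields

$$\frac1{r+1}\sum_{i=0}^r\mathbb E\Gamma_i\le\epsilon_2(n')+2\ell_{\max}H+\frac{n'H}{\lambda(r+1)}.\tag{11}$$

**3) Regression.** Take $\lambda=1/(8M^2)$. For $|y|\le M$, the map $v\mapsto e^{-\lambda(v-y)^2}$ is concave on $[-M,M]$, because $2\lambda(v-y)^2\le1$ there. Jensen's inequality gives

$$\mathbb E\Gamma_i\ge\mathbb E\Big[\mathcal E\Big(\sum_{\mathbf z}\pi_i(\mathbf z)f_{\mathbf z}\Big)\Big].$$

By (11) and the convexity of $\mathcal E$,

$$\mathbb E[\mathcal E(\widehat f_{m,n})]\le\epsilon_2(n')+8M^2\,\frac{n+1}{r+1}\,H .$$

Lemma 1 now gives (a).

**4) Classification.** We may assume $\Delta\le1$, since otherwise the bound is trivial. Put $\psi=\Delta^{1/(2-\beta)}$ and $\lambda=\psi^{1-\beta}/(2V)\le1$.

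Given the earlier data, $\xi_i(\mathbf z)$ has mean $\mathcal E(f_{\mathbf z})$. By (2), its second moment is at most $V\mathcal E(f_{\mathbf z})^\beta$. Apply Jensen's inequality to $-\log$, then (4), then $-\log y\ge1-y$. This gives

$$\mathbb E\Gamma_i\ge\mathbb E\sum_{\mathbf z}\pi_i(\mathbf z)\big[\mathcal E(f_{\mathbf z})-\lambda V\mathcal E(f_{\mathbf z})^\beta\big].$$

By the weighted AM-GM inequality, $\lambda V\mathcal E^\beta=\frac12\psi^{1-\beta}\mathcal E^\beta\le\frac12(\beta\mathcal E+\psi)$. The last two terms of (11) sum to at most $C\Delta/\lambda=2CV\psi$. Hence

$$(1-\beta/2)\,\mathbb E[\mathcal E(\widehat f_{m,n})]\le\epsilon_2(n')+CV\psi .$$

Since $(1-\beta/2)^{-1}\le1+\beta$ on $[0,1]$, part (b) follows.

Finally, suppose that $\mathcal A$ also receives a partition of $\mathcal Z$, as in the remark after Theorem 1. Index the candidates by $\mathbf z$ and by the partition, with a uniform prior on the partition. This adds a constant to $n'H$ in (11), which proves the remark. ∎

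### 7.3 Proof of Theorem 2

The three parts use the same family of marginals. Take $h=1/N$ and the cubes $Q_u$ of Section 3, and define

$$\psi_u^\pm(\tilde x)=L_0\big(h/4-\|\tilde x-(c_u\pm he_1/4)\|\big)_+,\qquad S_u^\pm=\{x:\tfrac12<x_d\le\tfrac12+\psi_u^\pm(\tilde x)\}.$$

The cones $S_u^\pm$ are disjoint. Each has volume $\nu=c_2h^d$, where $c_2\le1/32$ depends only on $d$ and $L$. Write $S_u=S_u^+\cup S_u^-$.

For a sign vector $\sigma=(\sigma_u)$, let $g_\sigma=\sum_u\psi_u^{\sigma_u}$. This function is $L_0$-Lipschitz and takes values in $[0,1/16]$. Its integral does not depend on $\sigma$. Let $p^\sigma$ be the equal mixture of the uniform densities on

$$C_1=\{x_d\le\tfrac12+g_\sigma(\tilde x)\},\qquad C_2=\{x_d\ge\tfrac14\}.$$

Then $p^\sigma\in\mathcal P_X(1/4)$. Its values on layers $1,2,3$ do not depend on $\sigma$, and are

$$\rho_1\in[8/9,1],\qquad\rho_2=\rho_1+\rho_3,\qquad\rho_3=2/3 .$$

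The cone $S_u^{\sigma_u}$ lies in layer 2, and the other cone of $S_u$ lies in layer 3. Outside $S_u$, neither $p^\sigma$ nor $Z$ depends on $\sigma_u$. The mass of $S_u$ is $(\rho_2+\rho_3)\nu\in[2\nu,3\nu]$.

In each part we draw the parameters independently and uniformly, and bound the supremum below by the average, as in Assouad's method [19].

#### 7.3.1 Part (a)

Give component 1 the label $M$ and component 2 the label $-M$, with $M=1$ in classification. On the three layers, $\mu$ equals $M$, $M(\rho_1-\rho_3)/\rho_2\ge M/7$, and $-M$. So $f^*$ is a known function of $Z$, and a clairvoyant learner has zero excess risk. Condition (2) holds with $\beta=1$ and $V=7$.

Let $\sigma$ and $\sigma'$ differ only at $u$. The two laws of the data coincide on the event that no sample point falls in $S_u$. This event has probability at least $(1-3\nu)^{m+n}$. At any point of $S_u^+$, the conditional excess losses of any prediction under $\sigma$ and $\sigma'$ sum to at least $M^2/2$ in regression, and at least $1/7$ in classification. Both densities are at least $2/3$ there. Integrating over $S_u^+$ and summing over $u$ gives

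$$\mathfrak M_{m,n}\ge cN^{d-1}\nu(1-3\nu)^{m+n}.$$

The choice $N=\lceil(m+n)^{1/d}\rceil$ proves the first claim.

For the disjoint case take $N=\lfloor L_0/(8\gamma)\rfloor$, so that the cones have height between $2\gamma$ and $4\gamma$. Replace $C_2$ by $\{x_d\ge\frac12+\gamma+g_\sigma(\tilde x)\}$. The margin is $\gamma$, and the density lies in $[8/9,2]$ on its support.

Changing $\sigma_u$ now affects only $Q_u\times[\frac12,\frac12+5\gamma]$, which has mass at most $\min(1/2,C\gamma^d)$. The part of $S_u^+$ above height $\frac12+\gamma$ has volume at least $2^{-d}\nu$, and it passes from one component to the other. The same argument gives

$$\mathfrak M_{m,n}\ge cN^{d-1}\nu\, e^{-C(m+n)\gamma^d}\ge c\gamma\, e^{-C(m+n)\gamma^d}.$$

#### 7.3.2 Part (b)

We store a list of signs in the labels inside the cones, in such a way that reading them requires the layer. The same signs determine the target on a larger region where the labels are noisy.

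**1) Construction.** Fix $\tau\ge1$ with $e^{-c_2\tau/(24A)}\le1/(16A)$, and set

$$N=\lceil(4\tau m)^{1/d}\rceil,\quad I=\Big\lfloor\frac{nh}\tau\Big\rfloor,\quad\varepsilon=\Big(\frac h\tau\Big)^{\frac{1-\beta}{2-\beta}},\quad w=\frac1{100}\Big(\frac h\tau\Big)^{\frac\beta{2-\beta}}.$$

Then $w\varepsilon=(h/\tau)^{1/(2-\beta)}/100$ and $w\varepsilon^2=h/(100\tau)$. The hypothesis $C'm^{1/d}\le n\le m$ implies $m\ge C'$. Since $\beta<1$, a large enough $C'$ therefore ensures

$$\max\Big(1,\frac{nh}{2\tau}\Big)\le I\le N^{d-1},\qquad\varepsilon\le\frac12,\qquad h\le\frac{w\varepsilon}{16A}.$$

Split the columns into $I$ groups, with sizes $N_i$ between $N^{d-1}/(2I)$ and $2N^{d-1}/I$. Choose disjoint sets $W_1,\dots,W_I$ in layer 1, each of mass $w/I$. On the cones of group $i$, let $\chi_i(x)=1$ if $Z(x)=2$ and $\chi_i(x)=-1$ if $Z(x)=3$. Let $\chi_i=0$ elsewhere. For $\zeta\in\{\pm1\}^I$ define

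$$\mu(x)=\begin{cases}\zeta_i\varepsilon,&x\in W_i,\\ \zeta_i\chi_i(x)/(2p^\sigma(x)),&x\text{ in a cone of group }i,\\1,&\text{otherwise.}\end{cases}$$

Outside $\bigcup_i W_i$ we have $0.3\le|\mu|\le1$.

To check (2), suppose that $f\ne f^*$ on mass $y_1$ inside $\bigcup_i W_i$ and on mass $y_2$ outside. Then $\mathcal E(f)\ge\varepsilon y_1+0.3y_2$. Since $y_1\le w$ and $w^{1-\beta}\le\varepsilon^\beta$, we get $y_1\le w^{1-\beta}(\mathcal E(f)/\varepsilon)^\beta\le\mathcal E(f)^\beta$. Also $y_2\le4\mathcal E(f)\le4\mathcal E(f)^\beta$. So (2) holds.

**2) The clairvoyant learner.** This learner can evaluate $\chi_i$ on its sample. It estimates $\zeta_i$ by the sign of $\sum_jY_j\chi_i(X_j)$ and predicts this estimate on $W_i$. Outside $\bigcup_iW_i$ it predicts $1$.

The variable $\zeta_iY\chi_i(X)$ has mean $N_i\nu$ and second moment at most $3N_i\nu$. Apply (4) to its negative, with $\lambda=1/6$. With $\lceil n/A\rceil$ examples, the estimate is wrong with probability at most

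$$e^{-nN_i\nu/(12A)}\le e^{-c_2\tau/(24A)}\le\frac1{16A}.$$

The cones have total mass at most $h$. So we may take

$$\epsilon_2(\lceil n/A\rceil)=\frac{w\varepsilon}{16A}+h\le\frac{w\varepsilon}{8A}.$$

**3) Semi-supervised learners.** Let $\bar P_\zeta$ be the law of all the data, averaged over $\sigma$. We bound the change in $\bar P_\zeta$ when $\zeta_i$ is flipped, first on $W_i$ and then on the cones of group $i$.

For each $\sigma$, the flip on $W_i$ has Kullback-Leibler divergence

$$n\,\frac wI\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4nw\varepsilon^2}I\le0.08 .$$

By Pinsker's inequality and convexity, it changes the averaged law by at most $0.2$ in total variation.

For the flip on the cones, consider the event that some $S_u$ of group $i$ contains a labeled point together with another sample point. Its probability is at most

$$N_i\,n(m+n)(3\nu)^2\le\frac{36}{1024}\cdot\frac{nh}I\cdot mh^d\le\tau mh^d\le\frac14 .$$

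Off this event, the flip leaves the averaged likelihood unchanged. To see this, note that the likelihood is a product over points, and that $\sigma_u$ enters only the factors of points in $S_u$. We may therefore average column by column. Factors of unlabeled points do not involve $\zeta_i$. A labeled point $(x,y)$ that is alone in $S_u$ has factor $p^\sigma(x)(1+y\mu(x))/2$. Its average over $\sigma_u$ is

$$\frac{(\rho_2+y\zeta_i/2)+(\rho_3-y\zeta_i/2)}4=\frac{\rho_2+\rho_3}4 ,$$

which does not involve $\zeta_i$ either.

So flipping $\zeta_i$ changes $\bar P_\zeta$ by at most $1/2$ in total variation. At each point of $W_i$, any learner therefore predicts $-\zeta_i$ with average probability at least $1/4$. Hence

$$\mathfrak M_{m,n}\ge\frac{w\varepsilon}4\ge A\,\epsilon_2(\lceil n/A\rceil)+\frac{w\varepsilon}8 ,$$

and $w\varepsilon/8\ge c'm^{-1/((2-\beta)d)}$.

#### 7.3.3 Part (c)

Take $N=\lceil(m+n)^{1/d}\rceil$, and let $\mathbb F$ be a field of large odd prime order. Choose a map $v:\mathcal X\to\mathbb F$ whose level sets all have volume $1/|\mathbb F|$. Choose an injection $\iota:\mathbb F\to[-M,M]$ that is at least $M/2$ on squares and at most $-M/2$ on non-squares.

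For $\lambda\ne0$, the Legendre symbols of $y(y+\lambda)$, $y\in\mathbb F$, sum to $-1$. So this product is a non-square for $(|\mathbb F|-1)/2$ values of $y$. For uniform $y$ it follows that

$$P\big(|\iota(y)-\iota(y+\lambda)|\ge M\big)\ge1/3.\tag{12}$$

The collection is indexed by $\sigma$ and by a polynomial $\phi$ over $\mathbb F$ of degree below $n$. The marginal is $p^\sigma$, and

$$Y=f^*(X)=\iota\big(\phi(v(X))+Z(X)\big).$$

A clairvoyant learner recovers $\phi$ by interpolation whenever $v(X_1),\dots,v(X_n)$ are distinct. Since $p^\sigma\le2$, we have $\epsilon_2(n)\le4M^2n^2/|\mathbb F|$. This is at most $\epsilon$ for large $|\mathbb F|$.

Let $X_0$ be the test point, and let $\Omega$ be the event that all of the following hold:

- some labeled point lies in a cone, the first such point being $X_i\in S_u$;
- no other labeled, unlabeled or test point lies in $S_u$;
- $v(X_0),\dots,v(X_n)$ are distinct.

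The first condition has probability at least $1-(1-2c_2h)^n$. Given it, the second fails with probability at most $3\nu(m+n)\le3/32$. The third fails with unconditional probability at most $(n+1)^2/|\mathbb F|$. So $P(\Omega)\ge c\min(1,nh)$ for large $|\mathbb F|$.

Condition on the positions of all points, on $\Omega$, and on the coordinates of $\sigma$ other than $\sigma_u$. The layers of all points except $X_i$ are then determined. The layer $Z(X_i)$ is $2$ or $3$ with probabilities proportional to $\rho_2$ and $\rho_3$, and both probabilities are at least $2/7$.

In either case, the values $y_j=\iota^{-1}(Y_j)$, $1\le j\le n$, are independent and uniform, because $\phi$ is uniform. The labels therefore do not change these two probabilities. By Lagrange interpolation,

$$\iota^{-1}(f^*(X_0))=Z(X_0)+\sum_{j=1}^n\lambda_j\,(y_j-Z(X_j)),$$

where the $\lambda_j$ are nonzero and depend only on the positions. The two possible values of the right side have the form $y$ and $y+\lambda_i$, with $y$ uniform.

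By (12), with probability at least $1/3$, the variance of $f^*(X_0)$ given the labels as well is at least $(2/7)^2M^2$. No learner has mean squared error below the expected conditional variance. Hence $\mathfrak M_{m,n}\ge cP(\Omega)\ge c\min(1,nm^{-1/d})$, where we used $n\le m$. ∎

### 7.4 Proof of Corollary 1

#### 7.4.1 Upper bound

We use a theorem of Forster and Warmuth [20] (see also [21, eq. (4)]). For any linear space of functions of dimension $D$, there is an estimator with the following property. Under any distribution with $|Y|\le M$, its expected squared risk from $n$ examples exceeds the least risk in the space by at most $2M^2D/n$. Clipping its predictions to $[-M,M]$ does not increase the risk.

Partition $\mathcal X$ into cubes of side $s=1/\lceil n^{1/(2\alpha+d)}\rceil$. Consider the functions of $(x,z)$ that are polynomials of degree $[\alpha]$ in $x$ for each cube and each $z\in\mathcal Z$. They form a space of dimension at most $Cs^{-d}$.

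On a layer of positive mass, the set of active components is fixed and $p\ge ab$. Take a cube that meets the layer, and a point of their intersection. In the formula for $f^*$, replace each active $p_k$ and $f_k$ by its Taylor polynomial at that point.

For $s$ below a constant, the new denominator is at least $ab/2$ on the cube. The resulting rational function is within $Cs^\alpha$ of $f^*$ on the intersection. Its derivatives of order $[\alpha]+1$ are bounded on the cube, so it is within $Cs^\alpha$ of a polynomial of degree $[\alpha]$. For larger $s$, the zero polynomial is already within $Cs^\alpha$ of $f^*$.

The Forster-Warmuth estimator, applied to the covariate $(X,Z(X))$, is thus a clairvoyant learner with

$$\epsilon_2(n)\le C\big(s^{2\alpha}+s^{-d}/n\big)\le Cn^{-2\alpha/(2\alpha+d)}.$$

Now discard the labels of $\lceil n/2\rceil$ examples. This leaves $n'=\lfloor n/2\rfloor$ labeled examples and $m'\ge(m+n)/2$ unlabeled ones, and $\gamma\ge C_o(m')^{-1/d}$. Theorem 1(a) with $r=\lfloor n'/2\rfloor$ gives both upper bounds.

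#### 7.4.2 Lower bound

The regression collections of Theorem 2(a) have constant $p_k$ and $f_k$, so they lie in the classes considered. They give the second term in each case.

The first term is the classical bound of Stone [22], which applies as follows. Take a single component that is uniform on $\mathcal X$, so that unlabeled data carry no information. Let $Y\in\{\pm M\}$. On each cube of side $s$, let $f^*$ be a rescaled smooth compactly supported bump, with height $c_3s^\alpha$ and an arbitrary sign.

For a small constant $c_3$, these functions are Hölder-$\alpha$. Flipping one sign has Kullback-Leibler divergence at most $Cc_3^2ns^{2\alpha+d}\le1/2$. Assouad's lemma [19] then gives $\mathfrak M_{m,n}\ge cs^{2\alpha}\ge cn^{-2\alpha/(2\alpha+d)}$.

The larger of the two lower bounds is at least half their sum. ∎
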